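# Universal Confidence Sets for Solutions by Exchanging the Two Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short common proof of Vogel's inner and outer approximation theorems for the solution set of an optimization problem whose objective function and constraint set are both approximated at random. One comparison lemma is applied twice, with the true and the random problem exchanged. The outer theorem is obtained as stated. The inner theorem is obtained with the original rate and tail bound under two provisos which the original proof also needs: the objective must be controlled on a large enough neighborhood, and the distance bound is non-strict unless the two moduli in the hypotheses are right-continuous. Examples show that neither proviso can be dropped.

**Keywords:** random optimization problems, universal confidence sets, inner and outer approximations, convergence rate

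**MSC:** 90C15, 90C31, 62F25

## 1 Introduction

When the data of an optimization problem are estimated, the computed solutions are random, and two questions arise. An *inner* approximation result says that every computed solution is close to a true one. An *outer* approximation result provides a computable set which covers all true solutions. With an explicit error probability for each sample size, such a set is a non-asymptotic confidence set.

Pflug [5] derived inner approximations from uniform concentration of the objective functions and a growth condition. Vogel [8], [9] admitted random constraint sets and non-unique solutions. Sufficient conditions, estimated growth functions and further relaxations are treated in [10], [11]. The main result of [8] is the pair formed by its Theorem 9 (inner approximation) and its Theorem 10 (outer approximation).

In [8] each half is reduced to a separate theorem on inequality constraints. The objective minus the random optimal value is introduced as an auxiliary constraint, and a tail estimate is derived for it. The two constraint theorems are in turn proved by distinguishing the ways in which a point can violate the assertion.

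We dispense with both constraint theorems, the auxiliary constraints and the case distinctions. To the true problem and to the random one we attach the sets $L_0$ and $L_n$ of their nearly feasible, nearly optimal points. For the solution sets $\Psi_0$ and $\Psi_n$ the two theorems then become

$$\Psi_0\subset L_n\qquad\text{and}\qquad \Psi_n\subset L_0\subset\text{a neighborhood of }\Psi_0 .$$

The first two inclusions are one statement with the indices exchanged. The last one involves no randomness.

As printed, [8, Theorem 9] fails in certain boundary cases, so we prove it with the two provisos named in the abstract. For right-continuous moduli on a connected space, such as $\mathbb R^p$, we recover it exactly as printed. We also show that the inclusion $\Psi_n\subset L_0$ is best possible, so that it contains every valid case of the printed statement. Theorem numbers and remarks on details refer to the preprint [8]. We have not compared the proofs in [9]–[11], where these points may have been amended.

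The ingredients are elementary and not new. The inequality in our lemma is the usual comparison from the consistency theory of M-estimators, cf. [7, Theorem 5.7]. For a common feasible set and a two-sided uniform error, the symmetric pair of inclusions is standard; a recent statement is [3, Theorem 4.1]. An epigraphical counterpart, going back to Attouch and Wets, is [6, Proposition 2.2]. Nearly feasible, nearly optimal points underlie Levitin–Polyak well-posedness [2] and are used for sample average approximation in [4]. Sharpness of a related one-sided estimate is studied in [1]. Our use of the geometric conditions is the contrapositive of Vogel's. What we add is the direct symmetric argument under the local, one-sided hypotheses of [8], together with its exact range of validity. No result from the literature is used in the proofs.

Section 2 contains the model and the lemma. Section 3 proves the two theorems and then compares them with the printed statements. Section 4, which is not needed for the main result, treats constraint sets and optimal values. Section 5 gives three examples.

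## 2 Universal confidence sets

Let $(E,d)$ be a metric space and $[\Omega,\Sigma,P]$ a probability space. We compare the problems

$$(P_0)\quad \min_{x\in\Gamma_0}f_0(x),\qquad\qquad (P_{n,\varepsilon})\quad \min_{x\in\Gamma_{n,\varepsilon}(\omega)}f_{n,\varepsilon}(x,\omega),$$

whose objective functions take values in $(-\infty,+\infty]$. Optimal values are denoted by $\Phi$ and solution sets by $\Psi$. We assume that $(P_0)$ is solvable, that is, $\Phi_0$ is finite and $\Psi_0\neq\emptyset$. We put

$$U_tX:=\{x\in E: d(x,X)<t\},\qquad \hat\Psi_0:=\{x\in E:f_0(x)\le\Phi_0\}.$$

In an infimum or supremum of a difference of functions, points where both are infinite are omitted. The further topological and measurability assumptions of [8] are not needed if $P$ is read as outer probability.

Every argument concerns a single pair $(n,\varepsilon)$. We fix it and drop $\varepsilon$ and $\omega$ from the notation. The positive rates and the tail bounds of [8] are abbreviated by

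$$a=\beta^{(1)}_{n,\varepsilon},\quad b=\beta^{(2)}_{n,\varepsilon},\quad c=\hat\beta^{(2)}_{n,\varepsilon},\quad \kappa=b+c,\quad K_i=\mathcal K_i(\varepsilon),\quad K=K_1+K_2+K_3 .$$

Since $K$ does not depend on $n$, the formulation of [8] results by taking the supremum over the indices $n$ for which the hypotheses hold.

For $i\in\{0,n\}$ define

$$L_i:=U_a\Gamma_i\cap\{x\in E: f_i(x)<\Phi_i+\kappa\}.$$

The set $L_0$ is deterministic. The set $L_n$ is the confidence set of [8, Theorem 10].

**Lemma (Comparison)** *Let $(i,k)$ be $(n,0)$ or $(0,n)$. If*

$$\Psi_i\subset U_a\Gamma_k,\qquad f_k<f_i+b\ \text{ on }\Psi_i,\qquad \Phi_i<\Phi_k+c,$$

*then $\Psi_i\subset L_k$.*

**Proof.** Each $x\in\Psi_i$ lies in $U_a\Gamma_k$ and satisfies $f_k(x)<f_i(x)+b=\Phi_i+b<\Phi_k+\kappa$. □

The *moduli* $\nu,\mu:[0,\infty)\to[0,\infty)$ used below are non-decreasing and vanish at $0$. For such a function $\varphi$ let $\varphi^{-1}(y):=\inf\{t\ge0:\varphi(t)>y\}$, with $\inf\emptyset=\infty$. Thus $r>\varphi^{-1}(y)$ implies $\varphi(r)>y$. If $\varphi$ is right-continuous, then $r\ge\varphi^{-1}(y)$ implies $\varphi(r)\ge y$. The rate in [8, Theorem 9] is

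$$\beta:=\max\{\nu^{-1}(a),\ \nu^{-1}(\mu^{-1}(\kappa))\}.$$

Applying these implications first to $\nu$ and then to $\mu$, we see that

$$\nu(r)\ge a\quad\text{and}\quad\mu(\nu(r))\ge\kappa \tag{1}$$

hold for every $r>\beta$. They also hold for $r=\beta<\infty$ if both moduli are right-continuous. Note that (1) forces $r>0$.

## 3 Approximation of the solution sets

We keep the labels of [8]. The letter $W$ denotes the neighborhood of $\Gamma_0$ which is called $U\Gamma_0$ there. Only condition (N) is not listed in [8]; it is discussed after the proofs.

**Theorem 1 (Inner Approximation)** *Suppose that*

- *(VL1)* $\ P\{\Gamma_n\not\subset U_a\Gamma_0\}\le K_1$,
- *(VL2)* $\ P\{\inf_{W}(f_n-f_0)\le-b\}\le K_2$,
- *(SI3)* $\ P\{\Phi_n-\Phi_0\ge c\}\le K_3$,
- *(N)* $\ U_a\Gamma_0\subset W$.

*Then*

$$P\{\Psi_n\not\subset L_0\}\le K. \tag{2}$$

*Suppose in addition that, for all $t>0$,*

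- *(SI4)* $\ U_{\nu(t)}\Gamma_0\cap U_{\nu(t)}\hat\Psi_0\subset U_t\Psi_0$,
- *(SI5)* $\ f_0\ge\Phi_0+\mu(t)$ *on* $U_t\Gamma_0\setminus U_t\hat\Psi_0$.

*Then $P\{d(x,\Psi_0)>\beta\text{ for some }x\in\Psi_n\}\le K$. If moreover $\nu$ and $\mu$ are right-continuous, then*

$$P\{\Psi_n\not\subset U_\beta\Psi_0\}\le K. \tag{3}$$

**Proof.** The union of the three events in the hypotheses has probability at most $K$. Outside it we have $\Phi_n<\Phi_0+c$ and $\Psi_n\subset U_a\Gamma_0\subset W$, and therefore $f_0<f_n+b$ on $\Psi_n$. The lemma with $(i,k)=(n,0)$ gives (2).

Let $r$ satisfy (1) and put $t=\nu(r)$. By (1), (SI5) and (SI4), in this order,

$$L_0\ \subset\ U_t\Gamma_0\cap\{f_0<\Phi_0+\mu(t)\}\ \subset\ U_t\Gamma_0\cap U_t\hat\Psi_0\ \subset\ U_r\Psi_0 .$$

Now let $r\downarrow\beta$, or take $r=\beta$ in the right-continuous case, and use (2). For $\beta=\infty$ there is nothing to prove. □

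**Theorem 2 (Outer Approximation)** *Suppose that*

- *(VU1)* $\ P\{\Gamma_0\not\subset U_a\Gamma_n\}\le K_1$,
- *(VU2-R)* $\ P\{\sup_{\Psi_0}(f_n-f_0)\ge b\}\le K_2$,
- *(SO3)* $\ P\{\Phi_n-\Phi_0\le-c\}\le K_3$.

*Then $P\{\Psi_0\not\subset L_n\}\le K$.*

**Proof.** Outside the three events the hypotheses of the lemma hold with $(i,k)=(0,n)$. □

This completes the proof of the main result. The rest of the section shows that no strength has been lost.

Theorem 2 contains [8, Theorem 10], which assumes the stronger condition $P\{\Gamma_0\not\subset\Gamma_n\}\le K_1$ in place of (VU1).

In [8, Theorem 9], inequality (3) is asserted for $n\ge n_1(\varepsilon)$. The rates there are non-increasing in $n$, so these are the indices $n\ge n_0(\varepsilon)$, for which (SI3) is assumed, that satisfy

$$U_\beta\Gamma_0\subset W. \tag{4}$$

Neither (N) nor right-continuity is stated. However, the proof given there uses, through [8, Theorem 1], both (1) with $r=\beta$ and the inclusion $U_{\nu(\beta)}\Gamma_0\subset W$. These two facts imply (N), and under them our proof gives (3) as well. Usually (N) is automatic.

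**Proposition 3 (The Neighborhood Condition)** *Assume (SI4) and (4). Then (N) holds if $\nu(t)\le t$ for all $t$. It also holds if $E$ is connected and $\nu$ is right-continuous.*

**Proof.** If $a\le\beta$, then (4) gives (N). This covers the first case, where $a\le\nu^{-1}(a)\le\beta$.

In the second case suppose that $\beta<a$. Since $\nu(\beta)\ge a$ and $\Psi_0=\Gamma_0\cap\hat\Psi_0$, condition (SI4) yields $U_a\Psi_0\subset U_\beta\Psi_0$. So the continuous function $d(\cdot,\Psi_0)$ takes the value $0$ and omits $[\beta,a)$. By connectedness, $E=U_\beta\Psi_0\subset W$. □

For arbitrary spaces and moduli, (2) is all that the probabilistic hypotheses can give.

**Proposition 4 (Sharpness)** *Fix $(P_0)$, $W$, $a,b,c$, bounds $K_i$ with $K<1$, and a deterministic set $C\subset W$. The inequality $P\{\Psi_n\not\subset C\}\le K$ holds for all approximating problems satisfying (VL1), (VL2) and (SI3) if and only if (N) holds and $L_0\subset C$.*

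**Proof.** Sufficiency follows from (2). If one of the two conditions fails, we choose a point $z\in U_a\Gamma_0\setminus C$ and a deterministic objective as follows.

- If (N) fails, take $z\in U_a\Gamma_0\setminus W$. Put $f_n(z)=\min\{f_0(z),\Phi_0\}$ and $f_n=f_0$ elsewhere.
- If $L_0\not\subset C$, take $z\in L_0\setminus C$. Choose $s$ with $f_0(z)-\Phi_0-c<s<b$ and put $f_n=f_0-s$.

With $\Gamma_n=\{z\}$, the three events in (VL1), (VL2) and (SI3) are empty, while $\Psi_n=\{z\}\not\subset C$. □

Both constructions preserve lower semicontinuity, so they stay within the model of [8]; at all other indices one may take $(P_0)$ itself as the approximation. Under (4) the proposition applies to $C=U_\beta\Psi_0$. Hence, whenever the deterministic data are such that the printed conclusion holds for all admissible approximations, that conclusion is either trivial ($K\ge1$) or a consequence of (2).

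## 4 Approximation of the constraint set and the optimal values

The constraint theorems are no longer needed for the solution sets, but they can be proved in the same direct way. For $i\in\{0,n\}$ let $Q_i\subset E$, and let $g_i^1,\dots,g_i^m$ be real functions on $E$. These objects are random for $i=n$. For $\eta\ge0$ put

$$g_i=\max_j g_i^j,\qquad \hat\Gamma_0=\{g_0\le0\},\qquad\Gamma_0=Q_0\cap\hat\Gamma_0,\qquad\Gamma_n^\eta=Q_n\cap\{g_n\le\eta\}.$$

**Theorem 5 (Constraint Set)**

*(i) Let $V\supset U_aQ_0$. Suppose that, for all $j$ and all $t>0$,*

- *(CI1)* $\ P\{Q_n\not\subset U_aQ_0\}\le K_1$,
- *(CI2)* $\ P\{\inf_{V\setminus\Gamma_0}(g_n^j-g_0^j)\le-b\}\le K_2$,
- *(CI3)* $\ U_{\nu(t)}Q_0\cap U_{\nu(t)}\hat\Gamma_0\subset U_t\Gamma_0$,
- *(CI4)* $\ g_0\ge\mu(t)$ *on* $U_tQ_0\setminus U_t\hat\Gamma_0$.

*If $\nu(r)\ge a$ and $\mu(\nu(r))\ge b+\eta$, then $P\{\Gamma_n^\eta\not\subset U_r\Gamma_0\}\le K_1+mK_2$.*

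*(ii) Suppose that $P\{Q_0\not\subset U_aQ_n\}\le K_1$ and that $P\{\sup_{\Gamma_0}(g_n^j-g_0^j)\ge b\}\le K_2$ for all $j$. Then $P\{\Gamma_0\not\subset U_aQ_n\cap\{g_n<b\}\}\le K_1+mK_2$.*

**Proof.** In each part we work outside the $m+1$ events in the hypotheses.

(i) Put $t=\nu(r)$. A point $x\in\Gamma_n^\eta\setminus\Gamma_0$ lies in $U_aQ_0\subset V\cap U_tQ_0$, so $g_0(x)<g_n(x)+b\le\mu(t)$. Now (CI4) gives $x\in U_t\hat\Gamma_0$, and (CI3) gives $x\in U_r\Gamma_0$.

(ii) A point $x\in\Gamma_0$ lies in $U_aQ_n$ and satisfies $g_n(x)<g_0(x)+b\le b$. □

With $\eta=0$ and $\eta=b$, part (i) yields Theorems 1 and 4 of [8], under the same two provisos as before. Part (ii) is Theorem 3 of [8].

The conditions (SO3) and (SI3) are hypotheses both here and in [8]. They can be verified, with $c=b+s$, by the following version of Theorems 6 and 7 of [8]. The constraint sets are again arbitrary.

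**Theorem 6 (Optimal Value)** *Let $s\ge0$.*

*(i) Assume (VL1), (VL2), (N), and $f_0\ge\Phi_0-s$ on $U_a\Gamma_0$. Then $P\{\Phi_n-\Phi_0\le-b-s\}\le K_1+K_2$.*

*(ii) Assume (VU1), $P\{\sup_{U_a\Psi_0}(f_n-f_0)\ge b\}\le K_2$, and $f_0\le\Phi_0+s$ on $U_a\Psi_0$. Then $P\{\Phi_n-\Phi_0\ge b+s\}\le K_1+K_2$.*

**Proof.** In each part we work outside the two events in the hypotheses.

(i) Since $\Gamma_n\subset U_a\Gamma_0\subset W$, we have $\Phi_n\ge\Phi_0-s+\inf_W(f_n-f_0)>\Phi_0-s-b$.

(ii) Since $\emptyset\ne\Psi_0\subset U_a\Gamma_n$, there is a point $y\in\Gamma_n\cap U_a\Psi_0$. Then $\Phi_n\le f_n(y)<f_0(y)+b\le\Phi_0+s+b$. □

## 5 Examples

The first two examples satisfy all printed hypotheses of [8, Theorem 9], including (4), and violate (3). Their data are deterministic and independent of $n$ and $\varepsilon$, which [8] permits, and $K=0$. In both, $f_0(x)=x$ and $\Psi_0=\hat\Psi_0=\{0\}$.

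**Right-continuity.** Let $E=\Gamma_0=\Gamma_n=W=[0,1]$, $a=b=c=1$ and $\nu(t)=t$. Let $\mu(t)=t$ for $t\le1$ and $\mu(t)=t+2$ for $t>1$. Then (N), (SI4) and (SI5) hold, the last one vacuously for $t>1$, and $\beta=1$. For $f_n\equiv\frac12$ the three events are empty, but $\Psi_n=[0,1]\not\subset[0,1)=U_\beta\Psi_0$.

**The neighborhood condition.** Let $E=\Gamma_n=\{0,4,5\}\subset\mathbb R$, $\Gamma_0=W=\{0,4\}$, $a=2$ and $b=c=1$. Take $\mu(t)=t$ and $\nu(t)=2\sqrt t$. Condition (SI5) is immediate. Condition (SI4) holds because $U_{\nu(t)}\{0\}=\{0\}$ for $t\le4$ and $\nu(t)\le t$ for $t\ge4$. Here $\beta=1$ and $U_\beta\Gamma_0=W$, whereas $U_a\Gamma_0=E$. Put $f_n=f_0$ on $W$ and $f_n(5)=-1$. The three events are empty, but $\Psi_n=\{5\}$.

**A better rate.** The intermediate bound (2) can be stronger than (3) even in order of magnitude. Equip $E=\mathbb R^3$ with the maximum metric and let

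$$\Gamma_0=\{(x,y,z):y\ge x^2\},\qquad f_0(x,y,z)=\max\{y,0\}+z^2 .$$

Then $\Psi_0=\{0\}$ and $\hat\Psi_0=\{y\le0,\ z=0\}$.

The point $(t,0,0)$ lies in $\hat\Psi_0$, within distance $t^2$ of $\Gamma_0$, and outside $U_t\Psi_0$. So (SI4) forces $\nu(t)\le t^2$. The point $(0,0,t)$ lies in $\Gamma_0\setminus U_t\hat\Psi_0$, so (SI5) forces $\mu(t)\le t^2$. Every admissible pair of moduli therefore gives $\beta\ge\kappa^{1/4}$.

On the other hand, a point $(x,y,z)\in L_0$ satisfies $|z|<\sqrt\kappa$ and $-a<y<\kappa$. It has distance less than $a$ from some $(x',y',z')\in\Gamma_0$, and $x'^2\le y'<a+\kappa$ gives $|x|<a+\sqrt{a+\kappa}$. For $\kappa\le1$ it follows that

$$L_0\subset U_{a+\sqrt{a+\kappa}}\,\Psi_0 .$$

Thus, under the hypotheses of Theorem 1 with $a$ and $\kappa$ of order $n^{-1/2}$, the bound (2) gives the rate $n^{-1/4}$, while (3) gives at best $n^{-1/8}$.
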